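# RefitMark: The Learning Curve Sets the Price of Radioactive Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark on generated tabular data is **radioactive** if it can still be detected after an adversary trains a new model on the data. We determine how much utility such a watermark must cost when the adversary may use any procedure. Let the generator belong to a convex model class, and let $n(D)$ be the number of rows needed to learn that class to squared error $D$. Suppose $n(D)\asymp D^{-a}$ with $1<a<2$. We prove that the minimax cost of a watermark that survives every attack of error at most $D$, and traces one of $c$ colluders among $M$ recipients with failure probability $\alpha$, is
$$\Theta\!\left(\frac{c^2\log(M/\alpha)}{n(D)}\right)$$
whenever this quantity is below a constant multiple of $D$. A new watermark, **RefitMark**, attains the bound. Subsampling followed by retraining is an optimal attack. Without any assumption on the learning curve, we show that for $1<a<2$ all watermarks of cost below a constant times $D^a$ are removable if and only if the class is learnable from $O(D^{-a})$ rows. The threshold $2$ is sharp, and we determine which exponents occur beyond it.

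## 1 Introduction

Anyone who receives a generated table can train a model on it and distribute fresh rows. This **retraining attack** breaks the link between released and redistributed records. Che et al. [1] answer it with RaMark, which places a sinusoidal dependency in the data distribution. Their thesis is that an adversary who preserves utility has to preserve such a mark. They support it with experiments on four retraining methods and $10^5$ keys, and with bounds on how a detection statistic changes under small Wasserstein perturbations.

The thesis raises a quantitative question. The owner wants to give up very little utility, while the adversary may accept a much larger loss and may design its training to erase the mark. *How small can the owner's loss be if the watermark must survive every attack whose loss is at most $D$?* We call this quantity the **price of radioactivity**. An adversary who already knows the unmarked generator can ignore the release, so the price is a minimax quantity: the generator is drawn from a prior that is least favorable to the adversary.

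We show that the price can be read off the learning curve of the model class. Our contributions are as follows.

First, we construct RefitMark. It mixes a Gaussian key into the noise to which a model is fitted and then fits the model again. The mark therefore lies in directions in which the class itself varies. We prove that it survives colluding, computationally unbounded adversaries who see their marked generators exactly.

Second, we prove the **learning-curve law** stated in the abstract (Theorem 3). It holds for arbitrary convex classes, with no basis, product structure or smoothness assumed. Its converse form is the more surprising one. A watermark remover has unlimited data, yet its existence forces the class to be learnable from few rows.

Last, we find the exact range of the law. The exponents of learning and of watermarking agree whenever either is below $2$. This range contains bounded-weight ensembles of boosted trees and two-layer networks in every dimension. From $2$ onward, the learning exponent can exceed the watermarking exponent by any amount (Theorem 4).

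**Why this matters for data security.** Surviving a list of attacks says little about the next attack. The law gives a benchmark against all of them. Up to a constant factor, an adversary who needs accuracy $D$ leaks as much evidence as one who publishes $n(D)$ marked rows.

**Paper organization.** Section 2 discusses earlier work and Section 3 describes RefitMark. Section 4 gives the threat model and the theorems, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Work

Earlier work falls into two groups: (1) **radioactive watermarking methods**, and (2) **theories of robust watermarking and tracing**.

*Radioactive methods* were developed for images [2] and text [3]. For tables, Gu, He and Cheng [4] mark categorical distributions, TableMark [5] marks a cluster histogram, and RaMark [1] marks continuous attributes. These works analyze particular detectors and attacks. They do not determine the optimal cost against arbitrary retraining.

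*Robust watermarking theory* supplies the closest results. Gaussian keys and correlation detectors go back to Cox et al. [6]. Kilian et al. [7] and Ergün, Kilian and Kumar [8] studied collusion for documents with independent Gaussian coordinates. The factor $c^2\log M$ is familiar from that work and from Tardos codes [9]. Capacities are known for memoryless hosts [10]. Christ et al. [11] prove unremovability for Gaussian marks on model weights, assuming that the adversary's posterior is Gaussian. Jeon, Lee and Lim [12] study latent-space watermarks under repeated regeneration in a Gaussian model. Zhao et al. [13] prove that adding noise and denoising removes small image watermarks. Our attack combines this idea with the averaging attack of [8].

Those positive results start from a host distribution with a known structure. A general convex class comes with no such distribution. Our task is to construct one from the sole fact that the class is hard to learn.

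Related questions arise in differential privacy, where tracing gives lower bounds [14]. Kattis and Nikolov [15] obtain such bounds from Gaussian width, and Lyu and Talwar [16] adapt fingerprinting to particular query polytopes. Our counterexample uses the thresholding idea of private histograms [17], which also appears in [16]. We rely on the classical relation between entropy and minimax risk [18] and on the Gaussian-width view of convex least squares [19]. A similar critical exponent appears in Milman and Pisier's comparison of entropy with volumes [20]. To our knowledge, the equivalence between watermark removal and learning is new, as is its exact range.

## 3 The RefitMark Method

A **model class** is a closed, bounded, convex set $K$ in a separable space $L^2(\mu)$, with norm $\|\cdot\|$. Each $f\in K$ specifies a distribution $P_f$ of rows. We assume that for some $\kappa\ge1$,
$$\kappa^{-1}\|f-g\|^2\le d_H^2(P_f,P_g),\qquad \chi^2(P_f\,\|\,P_g)\le\kappa\|f-g\|^2\qquad(f,g\in K),\tag{1}$$
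where $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The **utility loss** of $g$ relative to $f$ is $\|g-f\|^2$. Condition (1) holds in three standard settings.

- **Whole rows.** Here $f$ is a density with respect to $\mu$, uniformly bounded above and away from zero.
- **Regression.** Features have law $\mu$, the label is $f(x)$ plus Gaussian noise, and $f$ is uniformly bounded. The loss is the drop in $R^2$ times the label variance.
- **Classification.** Here $f(x)$ is the probability of a positive label, uniformly bounded away from $0$ and $1$. The loss is the excess Brier score.

There are $M\ge2$ recipients, at most $c\le M^{1/4}$ colluders, and a failure probability $\alpha\le1/64$. We call such a triple **admissible** and write $L=\log(M/\alpha)$.

RefitMark uses a public **carrier**. This is a point $f_0\in K$ together with a finite-dimensional compact convex set $C\subseteq K-f_0$ whose elements have norm at most $r$. Let $\Pi$ be the nearest-point projection onto $C$, and let $G$ be a standard Gaussian vector in the span of $C$. Define
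$$w=\mathbb E\max_{u\in C}\langle u,G\rangle,\qquad m=\frac{w^2}{r^2},\qquad \omega_C(t)=\mathbb E\max_{\substack{u,v\in C\\ \|u-v\|\le t}}\langle u-v,G\rangle .$$
The number $m$ is an effective dimension. The **secret keys** $W_1,\dots,W_M$ are independent standard Gaussian vectors in the same span, independent of $G$.

### 3.1 Watermark Detection

The detector trains a model $g$ on the suspicious table, using the procedure by which utility is measured.

> **Algorithm 1: Detection**
> 1. Compute $v=\Pi(g-f_0)$.
> 2. Find the index $j$ that maximizes $\langle v,W_j\rangle$.
> 3. Return $j$ if $\langle v,W_j\rangle>2r\sqrt L$. Otherwise return $\bot$.

The detector does not need the unmarked generator. The projection in Step 1 matters because the span of $C$ may have dimension far above $m$. A small change to $g$ can then greatly change its correlation with $G$. After projection, this change is controlled by $\omega_C$.

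### 3.2 Watermark Embedding

Set
$$\sigma=\frac{2r^2}{w},\qquad \tau=24c\sqrt{L/m},\qquad \rho=\sqrt{1-\tau^2}.$$
The unmarked generator, or **host**, has the law of $f=f_0+\Pi(\sigma G)$. This is the least-squares fit to a noisy observation of $f_0$. An owner who holds only $f$ first draws $G$ from its conditional law given $f$.

> **Algorithm 2: Embedding for recipient $j$**
> 1. Set $G_j=\rho G+\tau W_j$.
> 2. Refit: $f_j=f_0+\Pi(\sigma G_j)$.
> 3. If $\|f_j-f\|^2>9\tau^2r^2$, replace $f_j$ by $f$.
> 4. Release independent rows from $P_{f_j}$.

Step 3 rarely changes anything. Apart from that step, each marked generator has exactly the law of the host.

**Scope of application.** Columns may be continuous, categorical or mixed. Given $G$, both algorithms need only projection onto $C$. We make no claim about the cost of finding a carrier in an arbitrary class.

## 4 Robustness of Radioactive Watermarks

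### 4.1 Adversary's Goal and Threat Model

A **scheme** consists of a prior on $K$, a randomized embedder and a tracer. Given a host $f$ drawn from the prior, the embedder produces copies $f_1,\dots,f_M\in L^2(\mu)$ and a secret key. The key may contain $f$ and all the copies. The scheme has **cost** $\varepsilon$ if $\|f_j-f\|^2\le\varepsilon$ for all $j$ almost surely.

A coalition $J\subseteq[M]$ with $|J|\le c$ knows the scheme and the prior. It receives the copies $(f_j)_{j\in J}$ exactly, which subsumes access to any number of their rows. It outputs some $g\in L^2(\mu)$ by an arbitrary randomized procedure. If it outputs a table, $g$ is the model trained on that table, as in the machine learning efficiency measure of [1]. The tracer uses $g$ and the key to return $\mathrm{Tr}\in[M]\cup\{\bot\}$.

The scheme is **$D$-radioactive** if every such attack satisfies

- $\Pr(\mathrm{Tr}\in[M]\setminus J)\le\alpha$, and
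- $\Pr(\|g-f\|^2\le D\text{ and }\mathrm{Tr}\notin J)\le\alpha$ when $J\ne\emptyset$.

The **price** $\varepsilon^*(D)=\varepsilon^*(D;M,c,\alpha)$ is the infimum of the costs of $D$-radioactive schemes. It is nondecreasing in $D$. We write $\varepsilon_0(D)=\varepsilon^*(D;2,1,1/64)$ for the price of telling two recipients apart.

The **learning curve** $n(D)$ is the least $n\ge1$ for which some estimator $\hat f$, given $n$ independent rows from $P_f$, has $\sup_{f\in K}\mathbb E\|\hat f-f\|^2\le D$. It is infinite if no such $n$ exists.

### 4.2 Watermark Removal Attacks

The model includes repeated retraining, private training and direct editing of rows. One attack has a special role.

**Subsample and retrain.** The coalition projects each copy onto $K$ and averages the results to obtain $\bar f_J\in K$. It draws $n(D/32)$ rows from $P_{\bar f_J}$ and runs the corresponding estimator. When the copies are densities in $K$, this amounts to drawing each row from a random colluder's generator.

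### 4.3 Robustness Analysis

We first bound the price from each side and then show that the bounds meet.

**Theorem 1 (Radioactivity of RefitMark).** *Let $(M,c,\alpha)$ be admissible. If a carrier satisfies*
$$m\ge1152\,c^2L\qquad\text{and}\qquad \omega_C(\sqrt D)\le w/4,\tag{2}$$
*then RefitMark is $D$-radioactive with cost $5184\,c^2L\,r^4/w^2$. The bound on false accusations holds even if the adversary is also given the host.*

**Theorem 2 (Removal by subsampling).** *For every model class, every $D>0$ and every admissible triple,*
$$\varepsilon^*(D)\ge\min\left\{\frac D4,\ \frac{c^2L}{8\kappa\,n(D/32)}\right\}.$$

The main result follows. Asymptotic notation refers to $D\to0$.

**Theorem 3 (Learning-curve law).** *Let $K$ be any model class and let $1<a<2$.*

*(i) $\varepsilon_0(D)=\Omega(D^a)$ if and only if $n(D)=O(D^{-a})$.*

*(ii) If $n(D)\asymp D^{-a}$, then for all sufficiently small $D$ and all admissible triples,*
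$$\min\{\varepsilon^*(D),D\}\ \asymp\ \min\left\{\frac{c^2\log(M/\alpha)}{n(D)},\ D\right\}.\tag{3}$$
*The constants and the range of $D$ do not depend on $M$, $c$ or $\alpha$.*

The truncation at $D$ only sets aside watermarks that cost more than the attack they resist.

To describe the remaining classes, define the **learning exponent** and the **price exponent**
$$a(K)=\inf\{a>1:n(D)=O(D^{-a})\},\qquad b(K)=\inf\{b>1:\varepsilon_0(D)=\Omega(D^b)\},$$
with $\inf\emptyset=\infty$. A larger price exponent means cheaper watermarks.

**Theorem 4 (Exact range of the law).** *Every model class satisfies*
$$\min\{a(K),2\}\le b(K)\le a(K).$$
*Conversely, if $1<b<\infty$ and $\min\{a,2\}\le b\le a\le\infty$, then some class of densities on at most two columns has exponents $(a,b)$.*

**Remark 1 (Utility and watermark strength).** For a single adversary, the ratio of the attack's loss to the owner's loss has order $Dn(D)/L$, which grows without bound as $D\to0$. In this sense the thesis of [1] holds for every class in Theorem 3(ii). No choice of signal or detector improves the order of this ratio.

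**Remark 2 (The prior).** The prior in Theorem 3(ii) depends on $K$ and $D$, but not on the attack or on $(M,c,\alpha)$. It can be placed in any neighborhood of any $f_1\in K$, at a change in the constants. Indeed, the construction uses only the order of the metric entropy, which is the same for $f_1+\lambda(K-f_1)$ when $0<\lambda\le1$.

**Remark 3 (Convexity).** Some hypothesis of this kind is needed. If the possible hosts are more than $t$ apart, rounding to the nearest host undoes every mark of cost at most $t^2/4$, however many rows learning takes.

## 5 Applications

By Lemma 6 below, metric entropy of order $t^{-\gamma}$ corresponds to $a=1+\gamma/2$. Known entropy estimates therefore give prices directly. For regression with uniformly distributed features, Theorem 3 gives the following orders, truncated at $D$.

| Model class | $\gamma$ | Price |
|---|---|---|
| Bounded monotone functions of one column [21] | $1$ | $c^2L\,D^{3/2}$ |
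| Two-layer ReLU networks of bounded variation norm on the ball of $\mathbb R^d$, $d\ge2$ [22] | $\frac{2d}{d+3}$ | $c^2L\,D^{(2d+3)/(d+3)}$ |

The closed convex hull of a bounded VC-subgraph class has entropy $O(t^{-\gamma})$ for some $\gamma<2$ [21, Theorem 2.6.9]. Hence the two exponents agree for ensembles of bounded-depth trees with bounded total weight, under every feature distribution.

Theorems 1 and 2 also match in some cases outside Theorem 3. Let $K_s$ be the class of densities $1+p$ on $[0,1]^d$ with $\int p=0$ and Hölder norm $\|p\|_{C^s}\le1/4$, where the norm includes the supremum norm.

**Corollary 5.** *The following hold uniformly over admissible triples.*

*(i) For all $s>0$ and $d\ge1$, the class $K_s$ satisfies (3), with $n(D)\asymp D^{-1-d/(2s)}$.*

*(ii) Let $d\ge3$. Suppose instead that the adversary may output any distribution within Wasserstein-1 distance $T$ of the host $f\in K_s$, with cost still measured in squared $L^2$ distance. For small $T$, the resulting price $\varepsilon^*_{\mathcal W}$ satisfies*
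$$\min\{\varepsilon^*_{\mathcal W},T^2\}\asymp\min\{c^2L\,T^{(2s+d)/(s+1)},\,T^2\}.$$

*(iii) Let $\mu$ be uniform on $2N$ categorical cells, and let $K$ consist of all densities with values in $[1/2,3/2]$. For $D\le1/144$, with absolute constants,*
$$\min\{\varepsilon^*(D),D\}\asymp D\min\{c^2L/N,1\}.$$

Part (ii) uses the attack metric of [1]. The output may be the empirical distribution of a table, so it covers edited tables directly.

## 6 Conclusion

For convex classes with a power-law learning curve of exponent between $1$ and $2$, the price of radioactivity has order $c^2\log(M/\alpha)/n(D)$. RefitMark attains it, and subsampling and retraining defeats every watermark that is cheaper by a large enough constant factor. For slower learning curves, the curve alone no longer determines the price.

These are minimax results. They do not certify a mark under every prior, the constants are not optimized, and we report no experiments. It remains open to find a geometric formula for the price of slowly learnable classes, and to treat densities that are not bounded away from zero.

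## References

[1] X. Che, L. Chu, Q. Zhang, X. Ma, X. Luo, J. Pei. RaMark: Radioactive watermarking for generated tabular data. arXiv:2607.09000, 2026.

[2] A. Sablayrolles, M. Douze, C. Schmid, H. Jégou. Radioactive data: Tracing through training. ICML, 2020.

[3] T. Sander, P. Fernandez, A. Durmus, M. Douze, T. Furon. Watermarking makes language models radioactive. NeurIPS, 2024.

[4] B. Gu, H. He, G. Cheng. Watermarking generative categorical data. arXiv:2411.10898, 2024.

[5] Y. Xia, Y. Xu, C. Qian, Y. Li, G. Li, J. Feng. TableMark: A multi-bit watermark for synthetic tabular data. arXiv:2603.13722, 2026.

[6] I. Cox, J. Kilian, T. Leighton, T. Shamoon. Secure spread spectrum watermarking for multimedia. IEEE Trans. Image Processing, 1997.

[7] J. Kilian, T. Leighton, L. Matheson, T. Shamoon, R. Tarjan, F. Zane. Resistance of digital watermarks to collusive attacks. ISIT, 1998.

[8] F. Ergün, J. Kilian, R. Kumar. A note on the limits of collusion-resistant watermarks. EUROCRYPT, 1999.

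[9] G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.

[10] P. Moulin, J. O'Sullivan. Information-theoretic analysis of information hiding. IEEE Trans. Information Theory, 2003.

[11] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861, 2024.

[12] J. Jeon, M. Lee, S. H. Lim. On the information-theoretic limits of latent-space watermarking through pretrained generators. arXiv:2609.24377, 2026.

[13] X. Zhao et al. Invisible image watermarks are provably removable using generative AI. NeurIPS, 2024.

[14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[15] A. Kattis, A. Nikolov. Lower bounds for differential privacy from Gaussian width. SoCG, 2017.

[16] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.

[17] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW, 2009.

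[18] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

[19] S. Chatterjee. A new perspective on least squares under convex constraint. Ann. Statist., 2014.

[20] V. Milman, G. Pisier. Gaussian processes and mixed volumes. Ann. Probab., 1987.

[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math., 2024.

[23] J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. Ann. Statist., 2022.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix: Proofs

### A.1 Standard tools

A set is *$t$-separated* if its pairwise distances exceed $t$. Let $H_F(t)$ be the supremum of $\log|S|$ over $t$-separated sets $S\subseteq F$. Let $H_F^{\rm loc}(t)$ be the same supremum restricted to sets of diameter at most $4t$. A maximal $2t$-separated set is a $2t$-net, so
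$$H_F(t)\le H_F(2t)+H_F^{\rm loc}(t).\tag{4}$$
Both quantities vanish for $t\ge\operatorname{diam}F$. Summing (4) shows that, for bounded $F$ and $\gamma>0$,
$$H_F^{\rm loc}(t)\le Bt^{-\gamma}\ \text{ for all }t\quad\Longrightarrow\quad H_F(t)\le\frac{B\,t^{-\gamma}}{1-2^{-\gamma}}\ \text{ for all }t.\tag{5}$$

We use four facts from [21, 24], with absolute implied constants.

- **Gaussian concentration.** If $\Phi$ is $B$-Lipschitz, then $\Pr(\Phi(G)-\mathbb E\Phi(G)>x)\le e^{-x^2/(2B^2)}$.
- **Sudakov.** If $S$ is $t$-separated, then $\mathbb E\max_{u\in S}\langle u,G\rangle\gtrsim t\sqrt{\log|S|}$.
- **Dudley.** For compact finite-dimensional $F$, $\omega_F(t)\lesssim\int_0^t\sqrt{H_F(x)}\,dx$.
- **Maurey.** The $\ell_1$ ball of radius $R$ in $\mathbb R^p$ has a Euclidean $t$-net of log-cardinality at most $\lceil R^2/t^2\rceil\log(2p+1)$.

The next lemma is classical [18]. We give the argument for the form we need.

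**Lemma 6.** *Let $a>1$ and $\gamma=2(a-1)$. Then $n(D)=O(D^{-a})$ if and only if $H_K(t)=O(t^{-\gamma})$. The same holds with $\Theta$ in place of $O$.*

*Proof.* Recall that $d_H^2\le\mathrm{KL}\le\chi^2$. An estimator of risk $t^2/16$ identifies a member of a $t$-separated set with probability at least $3/4$. Within a set of diameter $4t$, the divergence per row is at most $16\kappa t^2$. Fano's inequality gives
$$H_K^{\rm loc}(t)\lesssim 1+t^2\,n(t^2/16).\tag{6}$$

Next put the uniform prior on a maximal $t$-separated set, which is a $t$-net. By the chain rule for KL divergence, the average $\hat P$ of the first $n$ Bayes predictive distributions satisfies
$$\mathbb E\,\mathrm{KL}(P_f\|\hat P)\le\kappa t^2+H_K(t)/n .$$
The net point $\hat f$ closest to $\hat P$ in $d_H$ has $d_H(P_{\hat f},P_f)\le2d_H(\hat P,P_f)+\sqrt\kappa\,t$. By (1), for a constant $B_\kappa$,
$$n(B_\kappa t^2)\le1+H_K(t)/t^2.\tag{7}$$

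The $O$ equivalence follows from (5), (6) and (7). If $n(D)\asymp D^{-a}$, then (7) also gives $H_K(t)\gtrsim t^{-\gamma}$. Conversely, if $H_K(t)\asymp t^{-\gamma}$, there is a fixed integer $k$ with
$$H_K(2^{-k}t)-H_K(t)\ge t^{-\gamma}\quad\text{for all small }t.\tag{8}$$
Then (4) and (6) give $t^{-\gamma}\lesssim k\bigl(1+t^2n(4^{-k}t^2/16)\bigr)$, so $n(D)\gtrsim D^{-a}$. ∎

### A.2 Proof of Theorem 1

Write
$$z=2\sqrt L,\qquad \zeta=e^{-2L}=\alpha^2/M^2,\qquad \Phi(x)=\max_{y\in C}\langle y,x\rangle .$$
Put $u=\Pi(\sigma G)$ and $u_j=\Pi(\sigma G_j)$. The choice of $\tau$ and condition (2) give
$$\tau^2\le\tfrac12,\qquad \rho\ge2^{-1/2},\qquad 1-\rho\le\tau^2,\qquad zr=\frac{\tau w}{12c}.\tag{9}$$
We repeatedly use one tail bound. If $\|y\|\le r$ and $Z$ is a centered Gaussian vector independent of $y$, with covariance at most the identity, then $\Pr(\langle y,Z\rangle>zr)\le\zeta$.

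**(I) Cost.** Step 3 of Algorithm 2 enforces the cost $9\tau^2r^2=5184\,c^2Lr^4/w^2$. We show that this step is rarely triggered.

Let $W_j'=\tau G-\rho W_j$. This is a standard Gaussian vector independent of $G_j$, and $G=\rho G_j+\tau W_j'$. Projection onto a convex set satisfies $\|\Pi x-\Pi y\|^2\le\langle\Pi x-\Pi y,x-y\rangle$. Hence
$$\begin{aligned}
\|u-u_j\|^2&\le\sigma\langle u,G-G_j\rangle+\sigma\langle u_j,G_j-G\rangle\\
&\le\sigma(1-\rho)\bigl(\Phi(G)+\Phi(G_j)\bigr)-\sigma\tau\bigl(\langle u,W_j\rangle+\langle u_j,W_j'\rangle\bigr).
\end{aligned}$$
The function $\Phi$ is $r$-Lipschitz. So each of $\Phi(G)$ and $\Phi(G_j)$ exceeds $2w$ with probability at most $e^{-m/2}\le\zeta$. Each of the last two inner products is below $-zr$ with probability at most $\zeta$. Outside these four events, (9) gives
$$\|u-u_j\|^2\le2\sigma(2\tau^2w+\tau zr)\le\tfrac{25}{3}\tau^2r^2 .$$
Thus Step 3 is triggered for some recipient with probability at most $4M\zeta$.

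**(II) False accusations.** For $j\notin J$, the key $W_j$ is independent of $G$ and of the coalition's keys. It is therefore independent of the detector's vector $v$, even if the coalition knows $f$. Some innocent score exceeds $zr$ with probability at most $M\zeta$.

**(III) A useful output correlates with the host's noise.** In this part and the next, consider the experiment without Step 3. It agrees with the real one outside the event in (I).

The point $u$ maximizes $\sigma\langle y,G\rangle-\|y\|^2/2$ over $y\in C$. Therefore
$$\langle u,G\rangle\ge\Phi(G)-\frac{r^2}{2\sigma}=\Phi(G)-\frac w4 .$$
Let $\Psi(x)=\max\{\langle y-y',x\rangle:y,y'\in C,\ \|y-y'\|\le\sqrt D\}$. The function $\Phi-\Psi$ is $3r$-Lipschitz, and by (2) its Gaussian mean is at least $3w/4$. So $\Phi(G)-\Psi(G)\ge w/2$ except with probability $e^{-m/288}\le\zeta$.

If $\|g-f\|^2\le D$, then $\|v-u\|\le\sqrt D$, because $\Pi$ is a contraction that fixes $u$. Outside the exceptional event, every such output satisfies
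$$\langle v,G\rangle\ge\langle u,G\rangle-\Psi(G)\ge w/4.\tag{10}$$

**(IV) It then correlates with a colluder's key.** Let $k=|J|\ge1$, and let $\bar W$ and $\bar G=\rho G+\tau\bar W$ be the averages of $W_j$ and $G_j$ over $J$. Set
$$\lambda=\frac{\tau}{k\rho^2+\tau^2},\qquad \Xi=\bar W-\lambda\bar G .$$
For $j\in J$, the covariance of $\Xi$ with $G_j$ is $\tau/k-\lambda(\rho^2+\tau^2/k)=0$ times the identity. These vectors are jointly Gaussian, so $\Xi$ is independent of $(G_j)_{j\in J}$, and hence of $v$. Its covariance is at most that of $\bar W$. Thus $\langle v,\Xi\rangle\ge-zr$ except with probability $\zeta$.

By definition, $(1-\lambda\tau)\bar W=\lambda\rho G+\Xi$. Also $\lambda\ge\tau/c$ and $0<\lambda\tau<1$. Using (9) and (10),
$$(1-\lambda\tau)\langle v,\bar W\rangle\ge\frac{\tau\rho w}{4c}-zr=(3\rho-1)zr>zr .$$
So $\langle v,\bar W\rangle>zr$, and some colluder's score exceeds $zr$. Outside the event in (II), the tracer names a colluder.

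The exceptional events have total probability at most $(5M+2)\zeta\le\alpha$. ∎

### A.3 Proof of Theorem 2

Take a $D$-radioactive scheme of cost $\varepsilon\le D/4$, and assume that $n=n(D/32)$ is finite. Let each coalition of size $c$ run the attack of Section 4.2.

Projection onto $K$ does not increase the distance to $f$, so $\|\bar f_J-f\|\le\sqrt D/2$. By Markov's inequality, $\|g-\bar f_J\|\le\sqrt D/2$ with probability at least $7/8$. Hence $\Pr(\mathrm{Tr}\in J)\ge7/8-\alpha\ge1/2$.

Let $Q_J$ be the joint law of the host, the copies, the key, the $n$ rows and the tracer's answer. If $J'$ is obtained from $J$ by replacing one member, then $\|\bar f_J-\bar f_{J'}\|^2\le4\varepsilon/c^2$. Conditioning on the owner's variables and applying (1) gives
$$1+\chi^2(Q_J\|Q_{J'})\le(1+4\kappa\varepsilon/c^2)^n\le e^{4\kappa n\varepsilon/c^2}.$$
By Cauchy–Schwarz, for every $i$,
$$Q_J(\mathrm{Tr}=i)^2\le e^{4\kappa n\varepsilon/c^2}\,Q_{J'}(\mathrm{Tr}=i).$$

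Choose $J$ uniformly, choose $i\in J$ uniformly, and form $J'$ by replacing $i$ with a uniform nonmember of $J$. Given $J'$, the index $i$ is uniform outside $J'$. The average of $Q_J(\mathrm{Tr}=i)$ is therefore at least $1/(2c)$, and the average of $Q_{J'}(\mathrm{Tr}=i)$ is at most $\alpha/(M-c)$. Jensen's inequality and admissibility give
$$e^{4\kappa n\varepsilon/c^2}\ge\frac{M-c}{4c^2\alpha}\ge\frac{\sqrt M}{8\alpha}\ge\sqrt{M/\alpha}.$$
Thus $\varepsilon\ge c^2L/(8\kappa n)$. ∎

### A.4 Proof of Theorem 3

Put $\gamma=2(a-1)\in(0,2)$ and $\eta=1-\gamma/2\in(0,1)$. Note that $4-2\eta=2a$.

**Part (i).** If $n(D)=O(D^{-a})$, Theorem 2 gives $\varepsilon_0(D)=\Omega(D^a)$.

For the converse, let $\Delta=\operatorname{diam}K$, which we may assume is positive. By monotonicity, there is $c_0>0$ with $\varepsilon_0(D)\ge c_0D^a$ for all $D\le\Delta^2$. We bound the entropy of every polytope $F\subseteq K$ with more than one point, uniformly in $F$.

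*Choosing a scale.* For $f_0\in F$ and $0<r\le\Delta$, let
$$C(f_0,r)=\{u\in F-f_0:\|u\|\le r\},$$
and let $w(f_0,r)$ be its Gaussian width. Define
$$A=\sup_{f_0,\,r}\frac{w(f_0,r)}{r^\eta}.$$
This is positive, and it is finite because $w(f_0,r)\le r\sqrt{\dim F}$. Fix $f_0$ and $r$ with $w:=w(f_0,r)\ge Ar^\eta/2$, and set $C=C(f_0,r)$.

*This scale gives a carrier.* Let $S\subseteq F$ be $t$-separated with diameter at most $4t$. For any $f_1\in S$ we have $S-f_1\subseteq C(f_1,\min\{4t,\Delta\})$. Sudakov's inequality gives $t\sqrt{\log|S|}\lesssim A(4t)^\eta$. So $H_F^{\rm loc}(t)\lesssim A^2t^{-\gamma}$, and (5) gives
$$H_F(t)\lesssim A^2t^{-\gamma}.\tag{11}$$
Since $\gamma<2$, Dudley's inequality gives $\omega_C(t)\le\omega_F(t)\lesssim At^\eta$. These constants depend only on $a$. Hence there is $\delta=\delta(a)\in(0,1)$ with
$$\omega_C(\delta r)\le Ar^\eta/8\le w/4 .$$

*Bounding $A$.* Let $L_0=\log128$. If $w^2/r^2\ge1152L_0$, Theorem 1 applies with $D=\delta^2r^2$, and
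$$c_0(\delta r)^{2a}\le\varepsilon_0(\delta^2r^2)\le5184L_0\frac{r^4}{w^2}\lesssim\frac{r^{2a}}{A^2}.$$
In this case $A^2\lesssim1/c_0$. Otherwise $A^2r^{-\gamma}/4\le w^2/r^2<1152L_0$, so $A^2\lesssim\Delta^\gamma$.

In both cases $A$ is bounded independently of $F$. Every finite subset of $K$ lies in such a polytope, so (11) gives $H_K(t)=O(t^{-\gamma})$. Lemma 6 yields $n(D)=O(D^{-a})$.

**Part (ii).** The lower bound is Theorem 2, since $n(D/32)\asymp n(D)$.

For the upper bound, Lemma 6 gives $H_K(t)\asymp t^{-\gamma}$, so (8) holds. For small $r$, cover $K$ by at most $e^{H_K(r)}$ balls of radius $r$ with centers in $K$. By (8), one of them contains a $2^{-k}r$-separated set $S\subseteq K$ with $\log|S|\ge r^{-\gamma}$. Let $f_0$ be its center and take $C=\operatorname{conv}(S)-f_0$.

Sudakov's inequality gives $w\gtrsim r^\eta$, and Dudley's gives $\omega_C(t)\lesssim t^\eta$. So $\omega_C(\delta r)\le w/4$ for some $\delta>0$ independent of $r$. Choose $r=\sqrt D/\delta$. Then
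$$m\gtrsim r^{-\gamma}\asymp Dn(D),\qquad \frac{r^4}{w^2}\lesssim r^{2a}\asymp\frac1{n(D)}.$$
Hence there is $c_1>0$ such that (2) holds whenever $c^2L\le c_1Dn(D)$. In that range, Theorem 1 gives $\varepsilon^*(D)\lesssim c^2L/n(D)$. Outside it, the right side of (3) has order $D$ and the upper bound is immediate. ∎

### A.5 Proof of Corollary 5

Suppose that $K-f_0$ contains a cube
$$C=\Bigl\{\frac r{\sqrt N}\sum_{i=1}^N\theta_ie_i:\theta\in[-1,1]^N\Bigr\}$$
with $e_1,\dots,e_N$ orthonormal. Then $w=r\sqrt{2N/\pi}$ and $\omega_C(t)\le t\sqrt N$. Theorem 1 therefore gives
$$\varepsilon^*(r^2/36)\lesssim c^2L\,r^2/N\qquad\text{whenever }c^2L\le N/(576\pi).\tag{12}$$

**(i)** The class $K_s$ has entropy of order $t^{-d/s}$ [18, 21], so Lemma 6 gives its learning curve. Split $[0,1]^d$ into $N=\ell^{-d}$ cells of side $\ell$, with corners $x_i$. Fix a nonzero smooth function $\psi$ of integral zero, supported in $(0,1)^d$. If $\psi$ is small enough, independently of $\ell$, the functions
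$$u_\theta(x)=\ell^s\sum_i\theta_i\,\psi\bigl((x-x_i)/\ell\bigr),\qquad\theta\in[-1,1]^N,$$
form a cube in $K_s-1$ with $r=\ell^s\|\psi\|$. Take the largest integer $1/\ell$ for which $r\ge6\sqrt D$. Then $r^2\asymp D$ and $N\asymp Dn(D)$. Now (12) and Theorem 2 give (3).

**(ii)** The function $\ell\sum_i\operatorname{sign}(\theta_i-\theta_i')\,\psi((x-x_i)/\ell)$ has a Lipschitz constant bounded independently of $\ell$. Testing against it gives
$$\mathcal W_1(P_{1+u_\theta},P_{1+u_{\theta'}})\gtrsim\ell^{s+1+d}\|\theta-\theta'\|_1\gtrsim\ell^{1-s}\|u_\theta-u_{\theta'}\|^2 .$$
Let the detector first replace the adversary's output by a $\mathcal W_1$-nearest density in $1+C$. If the output is within $T$ of the host, this density is within $2T$ of it. Choose $\ell\asymp T^{1/(s+1)}$ with a large enough constant. The displayed inequality then bounds the squared $L^2$ error by $r^2/36$.

If $c^2L\,T^{(2s+d)/(s+1)}\le T^2$, then $c^2L\le T^{-(d-2)/(s+1)}=o(N)$. So (12) applies and gives cost $O(c^2L\,\ell^{2s+d})$. Otherwise the upper bound is immediate.

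For $d\ge3$, the class $K_s$ can be estimated from $n$ rows with expected $\mathcal W_1$ error $O(n^{-(s+1)/(2s+d)})$ [23]. Use this estimator in Section A.3, with $n\asymp T^{-(2s+d)/(s+1)}$ large enough that its expected error is at most $T/16$. We have $\mathcal W_1(P_{\bar f_J},P_f)\le\sqrt{d\varepsilon}$. So if $\varepsilon\le T^2/(4d)$, the output is within $T$ of the host with probability at least $7/8$. The rest of Section A.3 is unchanged and gives $\varepsilon\gtrsim c^2L/n$.

**(iii)** Pair the cells, and perturb the uniform density by $r\theta_i$ and $-r\theta_i$ on the two cells of pair $i$, with $r=6\sqrt D\le1/2$. This is a cube, so (12) gives the upper bound. The histogram estimator has risk at most $2N/n$, so $n(D)\le\lceil2N/D\rceil$. Theorem 2 gives the lower bound. ∎

### A.6 Proof of Theorem 4

Theorem 2 gives $b(K)\le a(K)$. If $b(K)<2$, Theorem 3(i) gives $a(K)\le b(K)$. This proves the inequalities.

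Corollary 5(i) with $d=1$ realizes every pair $a=b\in(1,\infty)$. It remains to treat $2\le b<a\le\infty$.

**(I) The class.** Let $s=1/(2(b-1))$, so that the one-column class $K_s$ has both exponents equal to $b$. Let $e_j(x)=\sqrt2\cos(2\pi jx)$.

If $a=\infty$, put $\Theta=\{\theta:\|\theta\|_1\le1/8\}$. If $a<\infty$, put $\gamma=2(a-1)>2$ and split the positive integers into blocks $I_4,I_5,\dots$ with $|I_i|=\lceil\exp(2^{i\gamma})\rceil$. In that case let
$$\Theta=\Bigl\{\theta:\sum_{j\in I_i}|\theta_j|\le2^{-i}\text{ for all }i\ge4\Bigr\}.$$
In both cases $\|\theta\|_1\le1/8$ on $\Theta$. Define
$$K=\Bigl\{1+p(x_1)+\sum_j\theta_je_j(x_2):\ 1+p\in K_s,\ \theta\in\Theta\Bigr\}.$$
This is a closed convex class of densities on $[0,1]^2$ with values in $[1/2,3/2]$. Its $p$ component and its $\theta$ component are orthogonal.

**(II) The learning exponent is $a$.** If $a=\infty$, then $\Theta$ has infinite entropy at small scales, and Lemma 6 gives $a(K)=\infty$.

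Suppose $a<\infty$. The vertices of block $k$ show that $H_\Theta(2^{-k})\ge2^{k\gamma}$. For the reverse bound, set all blocks beyond $k$ to zero. Approximate each block $i\le k$ to accuracy $t_i=2^{-k}2^{-(k-i)(\gamma-2)/4}$. The total error is $O(2^{-k})$. By Maurey's bound, the resulting net has log-cardinality at most a constant times
$$\sum_{i\le k}\frac{2^{-2i}}{t_i^2}\,2^{i\gamma}=2^{k\gamma}\sum_{i\le k}2^{-(k-i)(\gamma-2)/2}\lesssim2^{k\gamma}.$$
The entropy of $K_s$ has smaller order. So $H_K(t)\asymp t^{-\gamma}$, and Lemma 6 gives $a(K)=a$.

**(III) The price exponent is $b$.** A scheme for the subclass $\theta=0$ is a scheme for $K$, so $b(K)\ge b$. For the reverse inequality, we attack an arbitrary two-recipient scheme of cost $\varepsilon\le D/4$.

The adversary projects its copy onto $K$ and obtains $(p,\theta)$. It draws $n=O(D^{-b})$ rows from the density $1+p$ and computes an estimate in $K_s$ of risk at most $D/64$. The squared error of this estimate is at most $D/8$ with probability at least $7/8$.

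For the second component, let $\xi=D/8$. Draw independent variables $Z_j$ with density $\varphi^2$, where
$$\varphi(x)=\xi^{-1/2}\cos\bigl(\pi x/(2\xi)\bigr)\,\mathbf 1\{|x|\le\xi\}.$$
Output the coefficients $\hat\theta_j=(\theta_j+Z_j)\mathbf 1\{|\theta_j+Z_j|>2\xi\}$.

A retained coordinate has $|\theta_j|>\xi$ and error at most $\xi$. A discarded coordinate has $|\theta_j|\le3\xi$. In both cases $(\hat\theta_j-\theta_j)^2\le3\xi|\theta_j|$, so $\|\hat\theta-\theta\|_2^2\le D/8$. With probability at least $7/8$, the combined output is therefore within $\sqrt D/2$ of the projected copy, and so within $\sqrt D$ of the host.

Now compare the attack by recipient 1 with the attack by recipient 2, conditionally on the owner's variables. Their projected copies are within $2\sqrt\varepsilon$ of each other. By (1) and Pinsker's inequality, the laws of their rows differ by at most $\sqrt{2\kappa n\varepsilon}$ in total variation. For the noisy coefficients, note that
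$$\|\varphi(\cdot-x)-\varphi\|_2^2\le x^2\|\varphi'\|_2^2=\frac{\pi^2x^2}{4\xi^2}.$$
Squared Hellinger distance is subadditive over products, and total variation is at most $d_H$. So the laws of the noisy coefficients differ by at most $\pi\sqrt\varepsilon/\xi$.

The two probabilities of the event $\mathrm{Tr}=1$ thus differ by at most
$$\sqrt{2\kappa n\varepsilon}+8\pi\sqrt\varepsilon/D .$$
Since $b\ge2$, this is at most $1/2$ when $D\le1$ and $\varepsilon\le c_2D^b$, for a small constant $c_2>0$. A $D$-radioactive scheme requires a difference of at least $7/8-2/64>1/2$. Hence $\varepsilon_0(D)=\Omega(D^b)$, and $b(K)=b$. ∎
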